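# Exact learning curves of finite Bayesian ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior of a finite ReLU network with Gaussian weights is known exactly at a single input. Inference from many examples depends instead on the prior over whole functions. Classical asymptotics do not apply to that prior because the network is not identifiable, and singular learning theory does not apply because it is not analytic. Here we solve the large-sample regression problem at every finite width and depth. For almost every target computed by a smaller network, the posterior over functions is asymptotically Gaussian. Its mean has squared error $D/p+o(1/p)$ after $p$ examples, where $D$ is the functional dimension of the target. Excess width and depth therefore cost nothing at leading order. For every realizable target, we show that a rational learning coefficient exists and governs the evidence. Finally, we find a transition in the posterior temperature that analytic models do not have. For inputs in an $n_0$-dimensional ball, cooling below $(n_0-1)/(n_0+1)$ multiplies the cumulative error by a factor of order $\log p$. This critical temperature is exact for scalar-output two-layer networks with $n_0\ge8$.

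## 1 Introduction

A Bayesian neural network with Gaussian weights becomes a Gaussian process at infinite width [1]. Zavatone-Veth and Pehlevan [2] and Noci et al. [3] computed its prior at finite width for one input. For ReLU networks, the answer is a mixture over narrower networks of active units, and its tails are missed at every finite order of the Edgeworth expansion in inverse width [2]. The questions behind those calculations concern inference. How well does a finite network generalize? When does it beat its infinite-width limit? Should its posterior be cooled, as is often done in practice [4]?

For analytic models, Watanabe's singular learning theory reduces such questions at large sample size to an exponent $\lambda$, the learning coefficient [5]. ReLU networks fall outside its hypotheses [6]. For overparameterized deep ReLU networks, Nagayasu and Watanabe proved an upper bound on the free energy [7]. A matching description of the posterior seems to require knowing all the ways in which a large network can represent or approximate a given function. We show that this knowledge is unnecessary. We prove three results.

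- We determine the asymptotic posterior of a ReLU network of any finite width and depth, at almost every target computed by a smaller network (§3.2). It obeys a Bernstein–von Mises theorem in function space, and $\lambda$ is exactly half the functional dimension of the target.

- We show that $\lambda$ exists for every realizable target, and that it gives the leading term of the free energy and of the cumulative error (§3.3). The next term of Watanabe's formula can fail (§4.3).

- We show that cold posteriors undergo a phase transition, and we find its exact location for two-layer networks (§3.4). The critical temperature approaches the Bayes temperature as the input dimension grows.

As far as we know, these results give the first exact large-sample posterior and learning curve for overparameterized deep ReLU networks under ordinary Gaussian priors.

## 2 Preliminaries

**Networks.** A network of depth $d\ge2$ and widths $n_0,\dots,n_d$ computes
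$$
h_1=W_1x+b_1,\qquad h_\ell=W_\ell\,(h_{\ell-1})_++b_\ell,\qquad f_\theta(x)=h_d .
$$
The biases are either all present or all absent. Under the prior $\Pi$, the parameters $\theta$ are independent centered Gaussians. Each layer has its own positive weight variance and bias variance. We also write $\Pi$ for the law of $f_\theta$.

**Data.** The input domain $\mathcal X\subset\mathbb R^{n_0}$ is compact, convex and semialgebraic, with non-empty interior. Cubes and balls are examples. The input law $\nu$ has a density on $\mathcal X$ that is bounded above and below. We write $\|\cdot\|$ for the $L^2(\nu)$ norm, $|\cdot|$ for the Euclidean norm, and $B(f,\varepsilon)$ for a closed ball in $L^2(\nu)$. The symbol $\asymp$ means equality up to constant factors.

We observe $p$ independent pairs with $x_i\sim\nu$ and $y_i=f^*(x_i)+\xi_i$, where $\xi_i$ is independent standard Gaussian noise. The target $f^*$ is *realizable*, meaning that it equals some $f_\theta$ on $\mathcal X$.

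**Posterior.** With $\Delta=f_\theta-f^*$, the log-likelihood ratio and the normalized evidence at temperature $T=1/\beta$ are
$$
L_p(\theta)=\sum_{i=1}^p\Big(\xi_i\cdot\Delta(x_i)-\tfrac12|\Delta(x_i)|^2\Big),\qquad Z_p=\int e^{\beta L_p}\,d\Pi .
$$
The posterior is $Z_p^{-1}e^{\beta L_p}\Pi$, and $\langle\cdot\rangle$ denotes its average. Tempering the weight prior as well only rescales its variances, so that convention is covered. The free energy and the learning curve are
$$
F_p=-\mathbb E\log Z_p,\qquad \mathcal E_p=\mathbb E\,\|\langle f\rangle-f^*\|^2 .
$$
All limits are taken as $p\to\infty$ with everything else fixed.

**Teachers.** We call the network above the student. A teacher has the same input dimension, output dimension and bias convention, with depth $2\le d'\le d$ and hidden widths $m_\ell$. It *fits in* the student if
$$
m_\ell\le n_\ell\ \ (\ell<d'),\qquad m_{d'-1}\le n_\ell\ \ (d'\le\ell<d).
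$$
Without biases, we also require that $m_1=n_1$ or that $\mathcal X$ lie in the non-negative orthant.

We denote the teacher's parameters by $\vartheta$. Its *functional dimension* $D$ is the dimension of the span in $L^2(\nu)$ of the derivatives $\partial f_\vartheta/\partial\vartheta_i$ [8]. By the rescaling symmetry of the ReLU, $D$ is generically at most the number of teacher parameters minus the number of its hidden units. "Almost every teacher" refers to Lebesgue measure on $\vartheta$.

## 3 Exact asymptotics of finite deep networks

We state the main results here and prove them in Appendices A–D.

### 3.1 Silent units

We start with a version of the embedding used in [7]. It carries the mixture structure found in [2] from one input to all inputs.

**Lemma 1.** *If the teacher fits in the student, there are an open set $\mathcal U$ of student parameters and a smooth surjective submersion $R$ from $\mathcal U$ to the teacher's parameter space such that $f_\theta=f_{R(\theta)}$ on $\mathcal X$.*

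*Proof.* Call $m_\ell$ units of layer $\ell<d'$ live, and $m_{d'-1}$ units of each later hidden layer live. Call the other hidden units spare.

Give spare units of the first layer weights in an open set on which their preactivations are non-positive on $\mathcal X$. Give later spare units negative biases and negative weights from live units. All spare units are then silent, whatever their outgoing weights.

In layers $d',\dots,d-1$, require the live block to be invertible with positive entries and positive biases. These layers act affinely on non-negative vectors. Multiplying them into the output layer defines $R$. With the other parameters fixed, the teacher's output layer is an invertible affine function of the student's live output layer, so $R$ is a surjective submersion. ∎

### 3.2 Generic targets

The student can approximate $f^*$ in many other ways, for instance by splitting units or making them cancel. At a generic target, functions outside the teacher's own family turn out to be negligible.

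**Theorem 1.** *Let the teacher fit in the student. For almost every teacher, with $f^*=f_\vartheta$ and functional dimension $D$, there is a $C^1$ bi-Lipschitz map $u\mapsto g_u\in L^2(\nu)$ on a compact neighborhood of $0\in\mathbb R^D$ with $g_0=f^*$. Its image $\mathcal M$ consists of teacher functions, and the following hold.*

*(a) The restriction of $\Pi$ to $\mathcal M$ has a density $\rho\in(0,\infty)$ at $u=0$. That is, it differs from $\rho\,du$ on $\{|u|\le\varepsilon\}$ by $o(\varepsilon^D)$ in total variation. Moreover, for some $\delta>0$,*
$$
\Pi\big(B(f^*,\varepsilon)\setminus\mathcal M\big)=O(\varepsilon^{D+\delta}).\tag{1}
$$

*(b) Put $\psi=\partial_ug_u|_{u=0}$, $\ \mathcal I=\int\psi^\top\psi\,d\nu$ and $\zeta_p=p^{-1/2}\sum_i\psi(x_i)^\top\xi_i$. There is $T_0<1$ such that, for every $T>T_0$, the total variation distance between the posterior over functions and the law of*
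$$
g_u,\qquad u\sim\mathcal N\big(p^{-1/2}\mathcal I^{-1}\zeta_p,\ T\,\mathcal I^{-1}/p\big),\tag{2}
$$
*tends to zero in probability. Furthermore,*
$$
-\log Z_p=\frac D2\log\frac{\beta p}{2\pi}+\frac12\log\det\mathcal I-\log\rho-\frac\beta2\,\zeta_p^\top\mathcal I^{-1}\zeta_p+o_{\mathbb P}(1),\tag{3}
$$
$$
\mathcal E_p=\frac Dp+o\Big(\frac1p\Big).\tag{4}
$$

The range $T>T_0$ includes the Bayes posterior. The widths, depth and prior variances of the student enter (2)–(4) only through $\rho$ and the remainders.

The idea behind (1) is to average over the target. The functions that lie within $\varepsilon$ of $\mathcal M$, but not on it, have vanishing total prior mass. The tame geometry of ReLU networks forces this mass to vanish as a power of $\varepsilon$. It is shared among $\varepsilon^{-D}$ balls, so a typical ball receives very little.

### 3.3 Arbitrary targets

Exceptional targets can have other exponents. An exponent nevertheless always exists.

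**Theorem 2.** *For every student and every realizable $f^*$, there are a rational $\lambda\ge0$ and an integer $\mu\ge1$ such that, as $\varepsilon\to0$,*
$$
\Pi\big(B(f^*,\varepsilon)\big)\asymp\varepsilon^{2\lambda}\log^{\mu-1}(1/\varepsilon).\tag{5}
$$
*At $T=1$,*
$$
-\lambda\log\log p-O(1)\ \le\ F_p-\lambda\log p+(\mu-1)\log\log p\ \le\ O(1),\tag{6}
$$
$$
\sum_{k<p}\mathcal E_k=2\lambda\log p+O(\log\log p).\tag{7}
$$
*At every temperature, $\mathcal E_p=O(\log p/p)$.*

In the setting of Theorem 1, $\lambda=D/2$ and $\mu=1$.

### 3.4 Cold posteriors

In Watanabe's theory, the coefficient of $\log p$ in the free energy does not depend on the temperature, and the error is $O(1/p)$ at every temperature [5]. Both statements fail for ReLU networks.

**Theorem 3.** *Let $\mathcal X$ be the unit ball with $n_0\ge2$. Suppose that biases are present, the teacher fits in the student, and $n_1>m_1$. Put*
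$$
T_c=\frac{n_0-1}{n_0+1},\qquad \gamma=\frac{(\beta-1)(n_0-1)-2}{n_0+5}.
$$
*The following hold for almost every teacher.*

*(a) Let $T<T_c$, so that $\gamma>0$. If $d>2$, assume that $f^*$ is not constant on the unit sphere. Then $Z_p\ge p^{-D/2+\gamma-o(1)}$ with probability tending to one. For every $t<2\gamma/(\beta(\beta-1))$, the posterior mass of $\{\|f-f^*\|^2\le t\log p/p\}$ tends to zero in probability. Finally,*
$$
\sum_{k<p}\mathcal E_k\ge\big(\gamma T^2-o(1)\big)\log^2p .\tag{8}
$$

*(b) If $d=2$, $n_2=1$ and $n_0\ge8$, then Theorem 1(b) holds for every $T>T_c$.*

By Theorem 2, the order $\log^2p$ in (8) is exact. The Bayes posterior has cumulative error $(D+o(1))\log p$.

The mechanism is as follows. A spare unit can be active only on a cap of depth $h$, at a prior cost of order $h$. There are $J\asymp h^{-(n_0-1)/2}$ disjoint caps, each containing independent noise. Fitting the most favorable one raises the likelihood by a factor of about $J$. Relative to silence, this has tempered weight $(h/J)J^\beta$, which diverges exactly when $T<T_c$.

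## 4 Properties of these posteriors

### 4.1 Efficiency and calibration

The value $D/p$ in (4) is the Cramér–Rao value for a statistician who is told the family $\mathcal M$ in advance [9]. The student attains it without knowing the teacher's width or depth.

Its uncertainty is also correct. Take a scalar output and $T=1$. For almost every $x$, the map $u\mapsto g_u(x)$ is differentiable at $0$. Since $\zeta_p$ converges in law to $\mathcal N(0,\mathcal I)$, the delta method applied to (2) shows that equal-tailed credible intervals for $f(x)$ have asymptotically exact frequentist coverage whenever $\psi(x)\ne0$.

### 4.2 Comparison with infinite width

Consider a scalar Gaussian process prior whose kernel is continuous and of infinite rank, such as the infinite-width ReLU kernel [10]. Then $p\,\mathcal E_p\to\infty$ for every target, by a standard variance argument that we recall.

Let $e_j$ be orthonormal eigenfunctions with positive eigenvalues. The $e_j$-coefficient of the posterior mean has the form $w_j\cdot y$, with $w_j$ depending only on the inputs. Hence $\mathcal E_p\ge\sum_j\mathbb E|w_j|^2$. For noiseless labels $y_i=e_j(x_i)$, the posterior mean has bounded kernel norm and empirical mean squared error $O(1/p)$. It therefore converges to $e_j$ in $L^2(\nu)$, by the uniform law of large numbers on kernel balls. The Cauchy–Schwarz inequality now gives $p|w_j|^2\ge1-o_{\mathbb P}(1)$ for each $j$, and Fatou's lemma gives the claim.

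By (4), every finite student in which a generic teacher fits eventually beats its infinite-width limit by an unbounded factor.

### 4.3 Failure of the analytic evidence formula

For analytic models, $-\log Z_p=\lambda\log p-(\mu-1)\log\log p+O_{\mathbb P}(1)$ [5]. This is false for ReLU networks even at $T=1$. The following example, proved in Appendix E, belongs to the bias-free class studied in [2].

**Proposition 4.** *Take widths $(2,3,1)$, no biases, uniform inputs on the unit disc, $f^*=0$ and $T=1$. Then $\lambda=4/3$ and $\mu=1$. Yet for some $c>0$ and all large $p$,*
$$
\mathbb P\big(Z_p\ge c\,p^{-4/3}\log^{1/3}p\big)\ge c .
$$

## 5 Related work

The exact priors of [2, 3] concern one input. Exact posteriors are available for deep linear networks [11]. Nonlinear networks have been studied when the width grows with the sample size, through effective actions [12] and expansions for shaped activations [13]. We treat the complementary regime of a fixed architecture.

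Learning coefficients are known for deep linear networks [14], and Aoyagi has extended that algebraic analysis to ReLU units [15]. Kurumadani gives upper bounds for two-layer networks with analytic activations [16]. The closest result to Theorem 1 is the free energy bound of [7], which counts the teacher's parameters and does not grow with the student. Theorem 1 gives the exact coefficient, the posterior, and the error at each large $p$. Functional dimension is studied in [8, 17].

Our averaging argument is in the spirit of Rissanen's almost-everywhere lower bound on coding redundancy [18]. The power saving in (1) is what lets us pass from the free energy to the posterior and its risk. The emptying of spare components has an analogue in overfitted mixtures [19]. Bernstein–von Mises theorems for functionals of deep networks have been proved under sparsity priors [20]. Appendices B and C use standard tools from posterior contraction and local asymptotic normality [9, 21].

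Cold posteriors often help in practice [4], and misspecification of the likelihood is one proposed cause [22]. Our results show that, with a correct likelihood and a generic realizable target, mild cooling gains nothing at leading order and stronger cooling can do unbounded harm. Fukumizu found likelihood ratios of order $\log p$ for maximum likelihood in redundant networks [23]. The transition in Theorem 3 is a freezing transition of the random energy type [24], and the sum of fractional powers of prior masses in its proof is related to Walker's consistency criterion [25].

## 6 Conclusions

Given enough data, a finite Bayesian ReLU network learns a generic smaller network as well as if it knew the architecture. Its spare capacity is harmless at the Bayes temperature, but can be spent on noise slightly below it.

Our results are asymptotic at fixed architecture, and we have not bounded the sample size at which they take over. They assume a realizable target and bounded inputs. At exceptional targets we have not computed $\lambda$, and we control the learning curve sharply only in cumulative form. For deep networks, we know that the transition occurs but not whether it begins above $T_c$.

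---

# Supplemental Information

The constants $c,C>0$ may change from line to line. They never depend on $p$ or $\varepsilon$.

## A Derivation of the local form of the prior

### A.1 Small balls

We use the Tarski–Seidenberg theorem: a set or function defined from polynomial inequalities by a first-order formula is semialgebraic [26].

**Lemma A.1.** *For any two architectures, there is a semialgebraic function $K$ with $K(\theta,\vartheta)\asymp\|f_\theta-f_\vartheta\|$, uniformly in $\theta$ and $\vartheta$.*

*Proof.* Partition $\mathcal X$ by the joint activation pattern of the two networks. Each of the finitely many cells $E$ is convex, and $\Delta=f_\theta-f_\vartheta$ is affine on it. By John's ellipsoid theorem,
$$
\int_E|\Delta|^2\,d\nu\ \asymp\ \sup_E|\Delta|^2\cdot\sup\{\operatorname{vol}(S):S\subset E\text{ a simplex}\}.
$$
Both suprema are semialgebraic in $(\theta,\vartheta)$. Sum over patterns and take the square root. ∎

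**Lemma A.2.** *Let $K\ge0$ be a locally bounded semialgebraic function of $\theta$. As $\varepsilon\to0$, the mass $\Pi(0<K\le\varepsilon)$ is either $O(\varepsilon^A)$ for every $A$, or comparable to $\varepsilon^\alpha\log^j(1/\varepsilon)$ for a rational $\alpha>0$ and an integer $j\ge0$.*

*Proof.* The function $K$ satisfies a non-trivial polynomial equation $\sum_iP_i(\theta)K^i=0$, whose two largest terms must be comparable. So, up to a null set, $\{K>0\}$ splits into finitely many semialgebraic pieces, on each of which $K\asymp|P_i/P_k|^{1/(k-i)}$ for some $i<k$.

Compactify the parameter space to a sphere. Apply resolution of singularities [27] to the $P_i$, to the polynomials defining the pieces, and to $1+|\theta|^2$. The resolved manifold is covered by finitely many coordinate cubes, in which these functions and the Jacobian are Laurent monomials times non-vanishing analytic functions. Up to null sets, each piece becomes a union of orthants.

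On one such orthant, $z\in(0,1)^Q$, we have
$$
K\asymp z^a,\qquad d\theta\asymp z^b\,dz,\qquad 1+|\theta|^2\asymp z^{-e},
$$
with $a$ rational and $e\ge0$. Call coordinate $i$ finite if $e_i=0$. For finite coordinates, $a_i\ge0$ and $b_i\ge0$, because $K$ and the Jacobian are locally bounded away from infinity.

If $a_i=0$ for all finite coordinates, then $K\ge c(1+|\theta|)^{-C}$ on the orthant. Its contribution is $O(\varepsilon^A)$ by the Gaussian tail.

Otherwise, let $w(t)$ be the integral of $\prod z_i^{b_i}$ over $\{\prod z_i^{a_i}\le t\}$, using only finite coordinates. Then $w(t)\asymp t^\alpha\log^j(1/t)$ for small $t$. Here $\alpha=\min_{a_i>0}(b_i+1)/a_i$, and $j+1$ is the number of minimizers. Changing $t$ by a factor $s$ changes $w$ by at most a factor $C\max(s,1/s)^C$. The Gaussian density lies between $\exp(-Cz^{-e})$ and $C\exp(-cz^{-e})$, which makes every monomial in the remaining coordinates integrable. The orthant therefore contributes $\asymp w(\varepsilon)$. Summing over orthants proves the lemma. ∎

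We can now prove (5). If $\Pi(f=f^*)>0$, take $\lambda=0$ and $\mu=1$. Otherwise apply both lemmas. The first alternative of Lemma A.2 is excluded, because $B(f^*,\varepsilon)$ contains the image of a parameter ball of radius $c\varepsilon$.

### A.2 Charts for the teacher

For each activation pattern, each teacher preactivation is a polynomial in $\vartheta$ that is affine in $x$. Let $\Omega$ be the set of $\vartheta$ at which each of these polynomials that is not identically zero gives a non-zero function of $x$. This set is open and has full measure.

For $\vartheta\in\Omega$ and $x$ outside finitely many hyperplanes, the activation pattern is locally constant in $\vartheta$. The network is also locally Lipschitz in $\vartheta$, uniformly in $x$. By dominated convergence, $\vartheta\mapsto f_\vartheta\in L^2(\nu)$ is $C^1$ on $\Omega$.

The kernel of its derivative is defined by a first-order formula. Its rank $D$ is therefore semialgebraic, and so is locally constant on an open set of full measure. Near each point of that set, the constant rank theorem gives
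$$
f_\vartheta=g_{\pi(\vartheta)} .
$$
Here $g$ is the restriction of the network map to a small closed ball $U$ in a $D$-dimensional affine slice, and $\pi$ is a $C^1$ submersion onto the interior of $U$. The map $g$ is bi-Lipschitz into $L^2(\nu)$ and Lipschitz in the supremum norm.

Countably many such charts cover almost every teacher, and preimages of null sets under $\pi$ are null. It thus suffices to fix one chart, put $\mathcal M=g(U)$, and prove our claims for $f^*=g_u$ at almost every $u\in U$. We then translate that $u$ to the origin.

### A.3 Proof of Theorem 1(a)

Let $\varpi(E)=\Pi(f\in g(E))$ for $E\subset U$. If $E$ has positive Lebesgue measure, so does $(\pi\circ R)^{-1}(E)$, by Lemma 1. Hence Lebesgue measure on $U$ is absolutely continuous with respect to $\varpi$. The absolutely continuous part of $\varpi$ therefore has an almost everywhere positive and finite density. The Lebesgue differentiation theorem, applied also to the singular part, gives the first assertion.

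By Lemma A.1, $\operatorname{dist}(f_\theta,\mathcal M)$ is comparable to a locally bounded semialgebraic function. Lemma A.2 gives $\delta>0$ with
$$
\Pi\big(0<\operatorname{dist}(f,\mathcal M)\le\varepsilon\big)\le C\varepsilon^{2\delta}.\tag{A.1}
$$
For each $f$, the set $\{u:\|f-g_u\|\le\varepsilon\}$ has volume at most $C\varepsilon^D$. By Fubini's theorem,
$$
\int_U\ \sum_{\varepsilon=2^{-k}}\varepsilon^{-D-\delta}\,\Pi\big(B(g_u,\varepsilon)\setminus\mathcal M\big)\,du\ \le\ C\sum_k2^{-k\delta}<\infty .
$$
The integrand is finite for almost every $u$, which proves (1). ∎

## B Derivation of the evidence at an arbitrary target

Write $L_p=X-V/2$, where $X=\sum_i\xi_i\cdot\Delta(x_i)$ and $V=\sum_i|\Delta(x_i)|^2$. Integrating over the data gives
$$
\mathbb E\,e^{\beta L_p(\theta)}=\Big(\int e^{\beta(\beta-1)|\Delta|^2/2}\,d\nu\Big)^p.\tag{B.1}
$$
If $|\theta|\le C\log p$, then $\Delta$ and its Lipschitz constant in $x$ are at most $(\log p)^C$. Integrating near a maximum of $|\Delta|$ in the convex body $\mathcal X$ gives
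$$
\sup|\Delta|\le(\log p)^C\,\|\Delta\|^{s},\qquad s=2/(n_0+2).\tag{B.2}
$$
The same bound holds for the difference of any two such networks.

### B.1 Localization

**Lemma B.1.** *Fix $A>0$ and a compact interval of values $\beta>0$. There is $C_1$ such that, with*
$$
\Theta_p=\{|\theta|\le\log p,\ \ p\|\Delta\|^2\le C_1\log p\},
$$
*the following hold with probability $1-O(p^{-A})$:*

1. *$\big|V-p\|\Delta\|^2\big|\le p^{-c}(1+p\|\Delta\|^2)$ for all $|\theta|\le\log p$.*
2. *$\int_{\Theta_p^c}(1+|\theta|)^Ae^{\beta L_p}\,d\Pi\le p^{-A}$.*
3. *$p^{-C_0}\le Z_p\le p^C$, where $C_0$ does not depend on $A$.*

*Proof.* We may assume $\sum_i|\xi_i|^2\le Cp$. On $\{|\theta|\le p\}$, the quantities $X$, $V$ and $p\|\Delta\|^2$ are then Lipschitz in $\theta$ with constants polynomial in $p$. It suffices to control them on a net of polynomial size.

For fixed $\theta$, Bernstein's inequality bounds the failure probability in item 1 by
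$$
2\exp\big(-c'p^{-2c}(1+p\|\Delta\|^2)/\sup|\Delta|^2\big).
$$
By (B.2) and $1+t\ge t^s$, the exponent has magnitude at least $p^{s-2c}(\log p)^{-C}$. Taking $c<s/2$ proves item 1.

Next, $\mathbb E\,e^{(X-V/4)/2}=1$. Markov's inequality on the net gives
$$
L_p\le C\log p-V/4\qquad(|\theta|\le p).
$$
Together with item 1, this controls the part of item 2 with $|\theta|\le\log p$, once $C_1$ is large. The region $\log p<|\theta|\le p$ has prior weight at most $e^{-c\log^2p}$. On $|\theta|>p$, we have $L_p\le\frac12\sum_i|\xi_i|^2\le Cp$, against prior weight $e^{-cp^2}$. This proves item 2 and the upper bound in item 3.

For the lower bound, $|L_p|\le1$ on a ball of radius $p^{-2}$ about a parameter that realizes $f^*$. ∎

The exceptional event does not affect expectations. We always have $L_p\le\frac12\sum_i|\xi_i|^2$, and Jensen's inequality bounds the evidence from below. Thus $|\log Z_p|$, its analogue restricted to $\Theta_p$, and $\log\langle e^{c|\theta|^2}\rangle$ are all at most $C(p+\sum_i|\xi_i|^2)$. Posterior moments of $|\theta|$ are polynomial in the same quantity. With $A$ large, we may therefore restrict the posterior to $\Theta_p$ at a cost $O(p^{-2})$ in each expectation below.

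In particular,
$$
\mathcal E_p\le\mathcal G_p:=\mathbb E\langle\|\Delta\|^2\rangle=O(\log p/p).
$$

### B.2 Adding one example

**Lemma B.2.** *At every temperature,*
$$
F_{p+1}-F_p=\frac{\beta^2}2\,\mathcal E_p-\frac{\beta(\beta-1)}2\,\mathcal G_p+O(p^{-1-c}).
$$

*Proof.* For a fresh example $(x,\xi)$, put $Y=\beta(\xi\cdot\Delta(x)-|\Delta(x)|^2/2)$. Then $F_{p+1}-F_p=-\mathbb E\log\langle e^Y\rangle$. Restrict both evidences to $\Theta_p$; the proof of Lemma B.1 applies equally with $p+1$ examples.

On $\Theta_p$, (B.2) gives $\sup|\Delta|\le p^{-c}$. Taylor's theorem gives
$$
\log\langle e^Y\rangle=\langle Y\rangle+\tfrac12\big(\langle Y^2\rangle-\langle Y\rangle^2\big)+O\big(e^{C|\xi|}\langle|\Delta(x)|^3\rangle\big).
$$
Up to errors $O(p^{-1-c})$, the three terms have expectations $-\beta\mathcal G_p/2$, $\ \beta^2(\mathcal G_p-\mathcal E_p)/2$ and $0$. ∎

### B.3 Proof of Theorem 2

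It remains to prove (6) and (7), so let $\beta=1$. Jensen's inequality on $B(f^*,p^{-1/2})$ gives
$$
F_p\le\tfrac12-\log\Pi\big(B(f^*,p^{-1/2})\big).
$$
In the other direction, $\mathbb E\,e^{L_p}=1$. Restricting to $\Theta_p$ and applying Jensen's inequality over the data gives
$$
F_p\ge-\log\Pi(\Theta_p)-O(1).
$$
Inserting (5) yields (6). Summing Lemma B.2 gives $\sum_{k<p}\mathcal E_k=2F_p+O(1)$, which yields (7). ∎

## C Derivation of the posterior at a generic target

Let $Z_{\mathcal M}$ be the contribution to $Z_p$ from $\{f\in\mathcal M\}$, and $Z'$ the contribution from $\Theta_p\cap\{f\notin\mathcal M\}$. We show that (2)–(4) hold at every temperature for which
$$
\mathbb P\big(Z'>p^{-D/2-c}\big)=O(p^{-c})\quad\text{for some }c>0.\tag{C.1}
$$
This suffices for Theorem 1(b). Indeed, (1), (B.1) and (B.2) give, for $\beta\le2$,
$$
\mathbb EZ'\le p^{-(D+\delta)/2+C(\beta-1)_++o(1)},
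$$
so (C.1) holds for all $\beta$ below some $\beta_0>1$.

**The integral over $\mathcal M$.** Put $v=\sqrt p\,u$, and let $\varpi_p$ be $p^{D/2}$ times the image of $\varpi$ under this scaling. By Theorem 1(a), $\varpi_p\to\rho\,dv$ in total variation on bounded sets, and $\varpi_p(|v|\le r)\le Cr^D$.

Given the inputs, $X(v)$ is a centered Gaussian process with $X(0)=0$. Its increments have standard deviation at most $C|v-v'|$. Dudley's entropy bound and Gaussian concentration on dyadic balls show that
$$
S=\sup_v\frac{|X(v)|}{(1+|v|)^{3/2}}
$$
has sub-Gaussian tails, uniformly in $p$. Apply item 1 of Lemma B.1 to the teacher's architecture, and use that $g$ is bi-Lipschitz. Outside a negligible event,
$$
-S(1+|v|)^{3/2}-C|v|^2\ \le\ L_p(v)\ \le\ S(1+|v|)^{3/2}-c|v|^2+1.\tag{C.2}
$$
Since $g$ is differentiable in $L^2(\nu)$, for each fixed $v$ we have
$$
L_p(v)=v\cdot\zeta_p-\tfrac12v^\top\mathcal Iv+o_{\mathbb P}(1).
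$$
On events where $S$ and $\zeta_p$ are bounded, (C.2) supplies an integrable envelope. Hence the measures
$$
e^{\beta L_p(v)}\,\varpi_p(dv)\qquad\text{and}\qquad\rho\,e^{\beta(v\cdot\zeta_p-v^\top\mathcal Iv/2)}\,dv
$$
differ by $o_{\mathbb P}(1)$ in total variation, even after weighting by any power of $|v|$. By (C.1) and Lemma B.1, $Z_p-Z_{\mathcal M}=o_{\mathbb P}(p^{-D/2})$. This proves (2) and (3).

**The learning curve.** By (C.2), $Z_{\mathcal M}\ge c\,p^{-D/2}e^{-CS}$, and $L_p\le-c|v|^2$ when $|v|\ge C(1+S)^2$. The posterior moment of $|v|^k$ on $\mathcal M$ is therefore at most $C_k(1+S)^{2k}$, which gives uniform integrability.

By (C.1) and the same lower bound on $Z_{\mathcal M}$, the expected posterior mass of $\Theta_p\cap\{f\notin\mathcal M\}$ is $O(p^{-c})$. On that set, $p\|\Delta\|^2\le C_1\log p$. It follows that
$$
\mathbb E\,\big\|\sqrt p\,(\langle f\rangle-f^*)-\psi\,\mathcal I^{-1}\zeta_p\big\|^2\to0 .
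$$
Since $\mathbb E\|\psi\mathcal I^{-1}\zeta_p\|^2=\mathbb E\,\zeta_p^\top\mathcal I^{-1}\zeta_p=D$, this proves (4). ∎

## D Derivation of the critical temperature

Write $N=n_0$ and $\kappa=(N+5)/2$. For a unit vector $e$ and $0<h\le1$, define the cap function
$$
\phi_{e,h}(x)=(e\cdot x-1+h)_+ .
$$
Its support in the ball has depth $h$ and radius $\asymp\sqrt h$. Hence $\|\phi_{e,h}\|^2\asymp h^\kappa$.

### D.1 Below the critical temperature

**Adding a bump.** Fix a point of $\mathcal U$ that lies over the teacher, and single out one spare unit of the first layer. Let $\theta'$ denote all parameters except the incoming weights and bias of that unit. Let $f_{\theta'}$ be the function computed while the unit is silent.

Choose $x_0$ on the unit sphere at which all hidden preactivations are non-zero. If $d>2$, we can also require that the gradient of $f^*$ at $x_0$ be non-zero, because $f^*$ is not constant on the sphere. In either case, the derivative of the output with respect to $h_2$ is non-zero at $x_0$. The outgoing weights of the spare unit are unconstrained in $\mathcal U$, so we choose them outside the kernel of this derivative.

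Now give the unit preactivation $a(e\cdot x-1+h)$. Let $\theta'$ range over a small neighborhood, $e$ over a small patch about $x_0$, and $a>0$ over a bounded set. For small $h$, no other unit changes state, and the network computes
$$
f_{\theta'}+G,\qquad G=a\,w(\theta')\,\phi_{e,h},\qquad |w(\theta')|\asymp1 .
$$
Since $\pi\circ R$ is a submersion, the $\theta'$ in this neighborhood with $\|f_{\theta'}-f^*\|\le p^{-1/2}$ have volume at least $cp^{-D/2}$. We keep only these.

**Disjoint caps.** Let $h_p=(\log p/p)^{1/\kappa}$ and $h\in[h_p,2h_p]$. In a chart of the patch, take a grid of $J\asymp h_p^{-(N-1)/2}$ cubes of side $C\sqrt{h_p}$. Describe $e$ by its cube $j$ and its offset $z$ in that cube. For large $C$ and fixed $(z,h)$, the $J$ caps are disjoint.

Replace the coordinate $a$ by $r=\sqrt p\,\|G\|$, and restrict to $r\in[\sqrt{2\log J},\sqrt{2\log J}+1]$. Then $a\asymp1$. For each $j$, the prior density in the coordinates $\omega=(\theta',h,z,r)$ is at least $p^{-o(1)}$. The allowed $\omega$ have volume at least $cp^{-D/2}h_p/J$.

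**The best cap.** Fix $\omega$, and let $G_1,\dots,G_J$ be the corresponding bumps. Bernstein's inequality, as in Lemma B.1, gives $\sum_i|G_j(x_i)|^2=(1+o(1))r^2$ for all $j$ with probability tending to one. Given the inputs, the variables $\sum_i\xi_i\cdot G_j(x_i)$ are independent Gaussians. Their maximum is therefore $(1+o_{\mathbb P}(1))\,r\sqrt{2\log J}$.

The log-likelihood ratio of $f_{\theta'}$ is $O_{\mathbb P}(1)$. The cross terms between $f_{\theta'}-f^*$ and the $G_j$ are uniformly $O_{\mathbb P}(r)$, by the Cauchy–Schwarz inequality. Thus
$$
\max_jL_p(\omega,j)=(1+o_{\mathbb P}(1))\log J,
$$
with error probabilities uniform in $\omega$. By Fubini's theorem and Markov's inequality, with probability tending to one this estimate holds for at least half of the $\omega$. Hence
$$
Z_p\ge p^{-D/2-o(1)}\,h_p\,J^{\beta-1}=p^{-D/2+\gamma-o(1)}.
$$

**Consequences.** By Theorem 1(a), (B.1) and (B.2), the contribution of $\Theta_p\cap\{p\|\Delta\|^2\le t\log p\}$ to $Z_p$ has expectation at most
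$$
p^{-D/2+\beta(\beta-1)t/2+o(1)}.
$$
This is negligible for $t<2\gamma/(\beta(\beta-1))$, which proves the claim about posterior mass. It follows that
$$
\frac{\beta(\beta-1)}2\,\mathcal G_p\ge(\gamma-o(1))\frac{\log p}p .
$$
Lemma B.1 gives $F_p\ge-C\log p$. Summing Lemma B.2 now proves (8). ∎

### D.2 Above the critical temperature

Let $d=2$, $n_2=1$ and $N\ge8$. It suffices to prove (C.1) for $1<\beta<(N+1)/(N-1)$. In this range,
$$
(\beta-1)\frac{N-1}2<1,\qquad(\beta-1)(N+1)<\frac N3.\tag{D.1}
$$
Let $\varepsilon$ be a small power of $1/2$. In this subsection, $\lesssim$ hides constant powers of $\log(1/\varepsilon)$. We will cover the tube
$$
\mathcal T_\varepsilon=\big\{\theta:\ |\theta|\le3\log(1/\varepsilon),\ \ 0<\operatorname{dist}(f_\theta,\mathcal M)\le\varepsilon\log(1/\varepsilon)\big\}
$$
by cells of $L^2$-diameter at most $C\varepsilon$, and bound $\sum_{\text{cells}}\Pi(\text{cell})^{1/\beta}$.

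**Step 1: the teacher.** Call a unit *cutting* if its hyperplane meets the open ball. Modulo an affine function, it contributes $a\phi_{e,h}$ to the output.

Discard a null set of teachers and shrink the chart. The teacher then has $m$ cutting units whose amplitudes, depths and mutual separations are bounded below, and its other hyperplanes miss the ball. The rest of the teacher ranges over an open subset of a space $\mathcal A$. This space consists of all affine functions if some unit is always active, and of the constants otherwise.

The derivatives of a cutting unit span the affine functions times the indicator of its half-space. For distinct hyperplanes, these spaces are independent modulo affine functions. Hence
$$
D=(N+1)m+\dim\mathcal A,
$$
and the amplitudes and hyperplanes of the cutting units are Lipschitz functions of $g_u$ modulo affine functions.

**Step 2: one student unit.** Assign to each cutting student unit $j$ two powers of two. Let $h_j$ be the least one that is at least $\max(h,\varepsilon)$. Let $\Lambda_j\ge1$ be the least one with $|a|h_j^{\kappa/2}\le\Lambda_j\varepsilon$. In the tube, $\Lambda_j\lesssim1/\varepsilon$.

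The functions $a\phi_{e,h}$ with given $(h_j,\Lambda_j)$ are covered by
$$
C\,h_j^{-(N-1)/2}\Lambda_j^{N+1}\tag{D.2}
$$
balls of radius $C\varepsilon$. To see this, discretize $e$, $h$ and $a$ with meshes $\sqrt{h_j}/\Lambda_j$, $\ h_j/\Lambda_j$ and $\varepsilon h_j^{-\kappa/2}$. The first two changes move $\phi_{e,h}$ by at most $Ch_j/\Lambda_j$ on the union of the two caps. If $h_j=\varepsilon$, then $\Lambda_j=1$ and one ball suffices.

Write a hyperplane as $\{e\cdot x=t\}$. Polar coordinates for the incoming weights show that, for any set $E$ of hyperplanes with $|t|\le1$,
$$
\Pi\big((e,t)\in E,\ |a|\le\alpha\big)\le C\operatorname{vol}(E)\min(1,\alpha).\tag{D.3}
$$

**Step 3: large units have close neighbors.** Let $\theta\in\mathcal T_\varepsilon$, and let $g_u$ be a nearest point of $\mathcal M$. Consider one cutting unit of $f_\theta-g_u$, with parameters $(a,e,h)$. Its hyperplane meets the ball in a disc of radius $\asymp\sqrt h$.

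For $\eta\le1$, call another cutting hyperplane *$\eta$-close* if, over this disc, it is the graph of an affine function bounded by $\eta h$. After a choice of orientation, the two normals then differ by at most $C\eta$, and the two offsets by at most $C\eta h$.

Suppose that no other hyperplane is $\eta$-close. Consider the normal segments of half-length $c\eta h$ centered on the concentric disc of half the radius. They lie in the ball. An affine function whose supremum norm on the full disc exceeds $\eta h$ is smaller than $c\eta h$ on only an $O(c)$ fraction of the smaller disc. So, for small $c$, at least half of the segments meet no other hyperplane.

On each such segment, $f_\theta-g_u$ is affine apart from one kink of size $|a|$ at the midpoint. Integrating gives
$$
\|f_\theta-g_u\|^2\ge c\,a^2(\eta h)^3h^{(N-1)/2}=c\,\eta^3a^2h^\kappa.\tag{D.4}
$$

Apply (D.4) to the teacher's cutting units. Each has a student hyperplane within distance $\lesssim\varepsilon^{2/3}$. Choose one for each, and call these $m$ distinct student units *principal*. Their depths are bounded below. Call the other cutting student units *extra*.

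Now apply (D.4) to an extra unit $j$. Unless $\Lambda_j\lesssim1$, some hyperplane is $\eta_j$-close to it, with $\eta_j\lesssim\Lambda_j^{-2/3}$. If that hyperplane belongs to the teacher, then $h_j\asymp1$, and we replace it by the corresponding principal one. In both cases, $j$ has a student neighbor whose normal differs from its own by $\lesssim\Lambda_j^{-2/3}$, and whose offset differs by $\lesssim h_j\Lambda_j^{-2/3}$.

**Step 4: mass and covering number.** Divide $\mathcal T_\varepsilon$ into classes. A class specifies the principal units, the extra units, their values $(h_j,\Lambda_j)$, and their neighbors. The number of classes is $\lesssim1$.

Draw an arrow from each extra unit to its neighbor, when it has one. From each cycle, delete the arrow that leaves the unit with the smallest $\Lambda_j$. The result is a forest. Integrate the units from the leaves inward, using (D.3). Each extra unit contributes $h_j\min(1,\Lambda_j\varepsilon h_j^{-\kappa/2})$, and each remaining arrow contributes a further factor $\lesssim\Lambda_j^{-2N/3}$. Cycles have length at least two, so the deletions cost at most half of this last exponent. A class $\mathcal C$ therefore has mass
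$$
\Pi(\mathcal C)\lesssim\prod_{j\text{ extra}}h_j\,\Lambda_j^{-N/3}\min\big(1,\Lambda_j\varepsilon h_j^{-\kappa/2}\big).
$$

To cover $\mathcal C$, first use (D.2) for each cutting unit. A principal unit needs $\lesssim\varepsilon^{-(N+1)}$ balls. Two functions that use the same balls differ by an affine function plus $O(\varepsilon)$. Apply Step 1 to their nearest points in $\mathcal M$. It shows that this affine function lies within distance $\lesssim\varepsilon$ of a bounded subset of $\mathcal A$. The number of cells needed is thus
$$
Q(\mathcal C)\lesssim\varepsilon^{-D}\prod_{j\text{ extra}}h_j^{-(N-1)/2}\Lambda_j^{N+1}.
$$

If there is at least one extra unit, (D.1) gives
$$
\Pi(\mathcal C)\big(\varepsilon^DQ(\mathcal C)\big)^{\beta-1}\lesssim\prod_{j\text{ extra}}h_j^{c}\Lambda_j^{-c}\min\big(1,\Lambda_j\varepsilon h_j^{-\kappa/2}\big)\le\varepsilon^{c'}.
$$
The last step uses $\min(1,x)\le x^{c'}$ with $c'$ small. If there is no extra unit, the same bound follows from (A.1). Hölder's inequality within each class now gives
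$$
\sum_{\text{cells}}\Pi(\text{cell})^{1/\beta}\le\sum_{\mathcal C}\big(\Pi(\mathcal C)\,Q(\mathcal C)^{\beta-1}\big)^{1/\beta}\lesssim\varepsilon^{-D+D/\beta+c}.
$$

**Step 5: localizing at the target.** A cell meets $B(g_u,\varepsilon\log(1/\varepsilon))$ only for a set of $u$ of volume $\lesssim\varepsilon^D$. Averaging over $u$ as in §A.3 shows that, for almost every $u$,
$$
\sum_{\text{cells meeting }B(g_u,\,\varepsilon\log(1/\varepsilon))}\Pi(\text{cell})^{1/\beta}=O(\varepsilon^{D/\beta+c}).\tag{D.5}
$$
One null set serves for all $\beta$. Indeed, we may take $\beta$ rational and use the monotonicity in $\beta$ of $(\sum\Pi(\text{cell})^{1/\beta})^\beta$.

Choose $\varepsilon\le p^{-1/2}<2\varepsilon$. The cells in (D.5) then cover the domain of $Z'$. Pick a point $\theta_0$ in one cell, and let $\mathbb E_0$ denote expectation when $f_{\theta_0}$ generates the data. A change of measure and Jensen's inequality give
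$$
\mathbb E\Big(\int_{\text{cell}}e^{\beta L_p}d\Pi\Big)^{1/\beta}
=\mathbb E_0\Big(\int_{\text{cell}}e^{\beta(L_p-L_p(\theta_0))}d\Pi\Big)^{1/\beta}
\le C\,\Pi(\text{cell})^{1/\beta}.
$$
The last step uses (B.1) and (B.2) with $f_{\theta_0}$ as the target. Since $t\mapsto t^{1/\beta}$ is subadditive,
$$
\mathbb E\,(Z')^{1/\beta}=O\big(p^{-D/(2\beta)-c}\big).
$$
Markov's inequality gives (C.1). ∎

## E Derivation of Proposition 4

On the unit circle, the network is $H(\alpha)=\sum_{i=1}^3a_i(\cos(\alpha-\alpha_i))_+$. The angles $\alpha_i$ are uniform, and all six variables are independent. Each $a_i$ is a Gaussian times the norm of a planar Gaussian, so its density is bounded, continuous and positive.

**Upper bound on the prior.** As distributions, $H''+H=\sum_ia_i(\delta_{\alpha_i+\pi/2}+\delta_{\alpha_i-\pi/2})$. If $\|f\|\le\varepsilon$, then every smooth $\pi$-periodic function $\chi$ satisfies
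$$
\Big|\sum_ia_i\chi(\alpha_i)\Big|\le C\varepsilon\big(\|\chi\|_{L^2}+\|\chi''\|_{L^2}\big).
$$
Measure distances modulo $\pi$. Label the units so that $s=\operatorname{dist}(\alpha_1,\alpha_2)$ is the smallest distance, and put $t=\operatorname{dist}(\alpha_1,\alpha_3)$. Then $\operatorname{dist}(\alpha_2,\alpha_3)\ge t/2$. We use three test functions in turn.

- Take $\alpha-\alpha_1$ times a cutoff of radius $t/2$ about $\alpha_2$. This gives $|a_2|\le C\varepsilon/(s\sqrt t)$.
- Take $e^{2i(\alpha-\alpha_1)}-1$. Given $a_2$, this confines $a_3$ to an interval of length $C\varepsilon/t$.
- Take $\chi=1$. Given $a_2$ and $a_3$, this confines $a_1$ to an interval of length $C\varepsilon$.

Therefore
$$
\Pi(\|f\|\le\varepsilon)\le C\varepsilon^2\int_0^{\pi/2}\frac{dt}t\int_0^t\min\Big(1,\frac{\varepsilon}{s\sqrt t}\Big)\,ds\le C\varepsilon^{8/3}.
$$
For the last step, bound $\min(1,x)$ by $1$ when $t\le\varepsilon^{2/3}$ and by $x^{3/4}$ otherwise.

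**Lower bound on the prior.** For small $\eta\ge\varepsilon$, let $E$ be the event that
$$
\alpha_2-\alpha_1,\ \alpha_3-\alpha_2\in[\eta,2\eta],\qquad a_1\in[1,2],\qquad\Big|\sum_ia_i(\cos\alpha_i,\sin\alpha_i)\Big|\le\varepsilon .
$$
The last condition confines $(a_2,a_3)$ to a bounded ellipse of area $\asymp\varepsilon^2/\eta$. Hence $\Pi(E)\asymp\eta\varepsilon^2$.

On $E$, we have $|f|\le C\eta$ in two sectors of angle $O(\eta)$, and $|f|\le\varepsilon$ elsewhere. Taking $\eta=\varepsilon^{2/3}$ gives $\|f\|\le C\varepsilon$. Thus $\lambda=4/3$ and $\mu=1$.

**The evidence.** Now take $\varepsilon=p^{-1/2}$ and $\eta^3=c_0\log p/p$, and let $Z_E=\int_Ee^{L_p}d\Pi$. Then
$$
\mathbb EZ_E=\Pi(E)\asymp p^{-4/3}\log^{1/3}p .
$$
For $f$ and $f'$ drawn independently from $\Pi(\cdot\mid E)$,
$$
\frac{\mathbb EZ_E^2}{\Pi(E)^2}=\mathbb E_{f,f'}\Big(\int e^{ff'}d\nu\Big)^p\le\mathbb E_{f,f'}\exp\Big(Cp\int|ff'|\,d\nu\Big).
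$$
If the sectors of $f$ and $f'$ are disjoint, the exponent is at most $Cp(\varepsilon^2+\varepsilon\eta^2)=O(1)$. By rotation invariance, they overlap with probability $O(\eta)$, and the exponent is then at most $C+Cc_0\log p$. For small $c_0$, the ratio is therefore bounded. The Paley–Zygmund inequality and $Z_p\ge Z_E$ complete the proof. ∎
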